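\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\SG}{\operatorname{SG}}

\title{Minimax Regret of Mat\'ern Bandits\\ with Paired Auxiliary Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Bayesian optimization, a cheap auxiliary output recorded with each expensive evaluation can cancel part of the noise, provided that its mean can be learned. Huang, Feng, Zhu and Hua bound the regret of this approach for Mat\'ern objectives of smoothness \(\nu>d/2\). We determine the minimax regret up to constant factors for every \(\nu>0\) and every dimension \(d\). With horizon \(T\), offline sample size \(N\) and noise correlation \(\rho\), it has order
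\[
\left\{1-\rho^2+\rho^2\,\frac{\log(e+N/T)}{1+N/T}\right\}^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}
\]
when the auxiliary mean is as smooth as the objective or rougher. When the auxiliary mean is smoother, the expression in braces becomes \(1-\rho^2\), even without offline data. The constants do not depend on \(T\), \(N\) or \(\rho\), and the bounds match once \(T\) exceeds a threshold that does not depend on \(N\). Our algorithm does not know the noise covariance. We also show that the error of an arbitrary offline estimator, which previously cost a term linear in \(T\), need only enter as additional noise variance.
\end{abstract}

\section{Introduction}

Gaussian process (GP) bandits model the sequential optimization of an expensive function from noisy evaluations \cite{srinivas}. Their regret grows with the noise level, so it is valuable to remove noise without paying for further evaluations. One opportunity arises when each experiment also returns an inexpensive measurement whose error is correlated with that of the outcome.

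Huang, Feng, Zhu and Hua \cite{huang} formalize this situation. Their algorithm, AI-GPB, estimates the auxiliary mean \(g\) from \(N\) offline observations, uses the auxiliary residual as a control variate, and runs GP-UCB. Their cumulative-regret theorem contains a learning term and a bias term of order \(Te_N\), where \(e_N\) is the uniform error of the offline estimate. It also requires this error to have bounded RKHS norm. For a Mat\'ern kernel with \(\nu>d/2\), with \(g\) in the same RKHS and \(N=\widetilde\Omega(T)\), they obtain
\begin{equation}
\label{eq:source}
R_T=\widetilde O\!\left((1-\rho^2)^{\frac{2\nu-d}{2(2\nu+d)}}T^{\frac{2\nu+3d}{2(2\nu+d)}}+T^{\frac{\nu+d}{2\nu+d}}\right).
\end{equation}

A near-optimal kernel bandit algorithm in place of GP-UCB would improve the exponent of \(T\), but would leave two difficulties. First, for fixed \(\rho\) the benefit of pairing is a constant factor, which a bound with hidden powers of \(\log T\) cannot resolve. Second, the term \(Te_N\) ties the offline budget to uniform estimation of \(g\), although \(g\) is only a nuisance function.

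We propose Paired Optimistic Elimination (POE), which addresses both difficulties, and we prove matching lower bounds. Throughout,
\begin{equation}
\label{eq:V}
a:=\frac{\nu}{2\nu+d},\qquad
\theta(r):=\frac{\log(e+r)}{1+r},\qquad
V:=1-\rho^2+\rho^2\theta(N/T).
\end{equation}
Our contributions are the following.

\paragraph{The minimax value of offline data.}
In the setting of \eqref{eq:source}, and for all \(\nu>0\), the minimax regret has order \(V^aT^{1-a}\) whenever \(T\geq V^{-(\nu+d)/\nu}\). For \(\nu=5/2\) and \(d=2\), the leading term \(\widetilde O((1-\rho^2)^{3/14}T^{11/14})\) becomes \(\Theta(V^{5/14}T^{9/14})\). The logarithm in \(\theta\) cannot be removed. The best order possible with known \(g\) is reached exactly when
\begin{equation}
\label{eq:budget}
N+T\gtrsim\frac{T}{1-\rho^2}\log\frac{e}{1-\rho^2}.
\end{equation}

\paragraph{Offline error as variance.}
By querying randomly chosen offline locations, we remove both the bias term \(Te_N\) and the RKHS condition on the offline error. The error instead adds a multiple of \(e_N^2\) to the noise variance. Consequently, a rough auxiliary mean gives the same regret order as one that is as smooth as the objective.

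\paragraph{Variance reduction without offline data.}
If \(g\) has Mat\'ern smoothness \(\mu>\nu\), the online pairs alone yield the order \((1-\rho^2)^aT^{1-a}\). For \(\mu\leq\nu\) and \(N=0\), in contrast, the regret has order \(T^{1-a}\) however strong the correlation. Table~\ref{tab:budget} compares the resulting offline budgets.

\begin{table}[t]
\centering
\caption{\textbf{Offline budget for the known-\(g\) order at fixed \(\rho\).} The first row solves \(Te_N\lesssim T^{1-a}\) with the usual uniform rate \(e_N\asymp(\log N/N)^{\mu/(2\mu+d)}\). Here \(p=\nu(2\mu+d)/\{\mu(2\nu+d)\}\), which is \(15/7\) for \((\nu,\mu,d)=(5/2,1/2,2)\).}
\label{tab:budget}
\begin{tabular}{lccc}
\toprule
& \(\mu<\nu\) & \(\mu=\nu\) & \(\mu>\nu\)\\
\midrule
Bound containing \(Te_N\) & \(T^p\log T,\ p>1\) & \(T\log T\) & \(T^p\log T,\ p<1\)\\
This paper & \(T\) & \(T\) & \(0\)\\
\bottomrule
\end{tabular}
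\end{table}

\section{Related Work}

The closest work is \cite{huang}, whose model we adopt. We discuss other uses of auxiliary data, then regret bounds for kernel bandits, and finally the origins of our tools.

\paragraph{Auxiliary data in bandits.}
Control variates are classical in simulation \cite{nelson} and have been applied to finite-arm and parameterized bandits \cite{verma1,verma2}. Ji et al.\ \cite{ji} learn the auxiliary means offline and prove instance-wise asymptotic optimality for finitely many Gaussian arms with unknown covariance. With \(n\) pairs and \(N\) offline observations of one arm, the underlying estimation variance is \(\sigma_Y^2\{(1-\rho^2)/n+\rho^2/(n+N)\}\). Our formula shows that optimization over a continuum adds a logarithm to the second term. Chen and Tong \cite{chen} exploit correlation between two response functions, which is a different source of information.

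\paragraph{Kernel bandits.}
Scarlett et al.\ \cite{scarlett} prove the Mat\'ern lower bound \(\sigma^{2a}T^{1-a}\) for noise variance \(\sigma^2\); see also \cite{cai}. Elimination methods match it up to logarithms \cite{li,iwazaki}. Ma and Scarlett \cite{ma} obtain the exact order in \(T\) for \(\nu<2\), with a gap of \(\sqrt{\log T}\) for \(\nu\geq2\). Maran and Szepesv\'ari \cite{maran} give regret \(\widetilde O(T^{1-a}+T\epsilon)\) under uniform misspecification \(\epsilon\). These results concern one observation stream. Applied to outcomes corrected with a fixed estimate of \(g\), they retain the term \(Te_N\).

\paragraph{Techniques.}
Running local polynomial bandits under an optimistic choice of cell is due to Liu et al.\ \cite{liu}. Our interpolation nodes are barycentric spanners \cite{awerbuch}. We avoid a union bound over cells by adapting the analysis of MOSS \cite{audibert}, as presented in \cite[Chapter~9]{lattimore}. The replay estimator is a local, randomized form of the prediction-powered difference estimator \cite{ppi}. The lower bound uses the bump functions of \cite{scarlett,cai} and the change-of-measure method of \cite{garivier}.

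\section{Problem Setup}

\subsection{Paired Observations and Offline Data}

Before optimization, the learner receives \(N\geq0\) observations \(Z_l^{\mathrm{off}}=g(x_l^{\mathrm{off}})+\varepsilon_l^{\mathrm{off}}\). In round \(t=1,\ldots,T\), it chooses \(x_t\in\X\subset\mathbb R^d\), possibly at random, and observes
\[
Y_t=f(x_t)+\varepsilon_t^Y,\qquad Z_t=g(x_t)+\varepsilon_t^Z.
\]
Let \(x^\star\) maximize \(f\), and write \(\gap(x):=f(x^\star)-f(x)\). The cumulative regret is \(R_T:=\sum_{t\leq T}\gap(x_t)\).

\subsection{Standing Assumptions}

For \(\mu>0\), let \(\HH_\mu\) be the RKHS on \(\X\) of the Mat\'ern kernel \(k_\mu\) with smoothness \(\mu\), a fixed lengthscale, and \(k_\mu(x,x)=1\).

\begin{assumption}[Domain and objective]
\label{as:f}
The set \(\X\) is compact and convex with nonempty interior, and \(\|f\|_{\HH_\nu}\leq B\) for some \(\nu,B>0\).
\end{assumption}

\begin{assumption}[Noise]
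\label{as:noise}
The pairs \((\varepsilon_t^Y,\varepsilon_t^Z)\) are independent \(\N(0,\Sigma)\) vectors with variances \(\sigma_Y^2,\sigma_Z^2>0\) and correlation \(\rho\in(-1,1)\). The offline errors are independent \(\N(0,\sigma_Z^2)\) variables, independent of the online errors.
\end{assumption}

\begin{assumption}[Offline design]
\label{as:design}
The offline locations are deterministic. If \(N\geq1\), each point of \(\X\) is within distance \(\kappa N^{-1/d}\) of one of them.
\end{assumption}

These assumptions hold in the setting in which \cite{huang} derives \eqref{eq:source} from \(N=\widetilde\Omega(T)\), and they remain in force below. Conditions on \(g\) accompany each theorem. The learner knows \(T,\X,k_\nu,B,\kappa\) and the stated condition on \(g\), but not \(\Sigma\). Constants \(c,C,c_1,C_1\) depend only on \(\X,k_\nu,\kappa\), unless we say otherwise.

The variance of \(\varepsilon_t^Y-\lambda\varepsilon_t^Z\) equals \(\eta_\star^2+\sigma_Z^2(\lambda-\lambda^\star)^2\), where
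\[
\lambda^\star:=\rho\sigma_Y/\sigma_Z,\qquad \eta_\star^2:=\sigma_Y^2(1-\rho^2).
\]
We call \(v:=\sigma_Y^2V\) the effective variance. Since \(\theta\leq1\), we have \(V\geq\max\{1-\rho^2,\theta(N/T)\}\), and hence
\begin{equation}
\label{eq:v-equivalence}
v\leq\eta_\star^2+\sigma_Y^2\theta(N/T)\leq2v.
\end{equation}

\subsection{Minimax Regret}

For \(G>0\) and a given offline design, define
\[
\mathfrak R_\mu(T,N,\rho):=\inf_{\text{policies}}\ \sup_{\|f\|_{\HH_\nu}\leq B,\ \|g\|_{\HH_\mu}\leq G}\E R_T.
\]
Policies in this infimum are allowed to know \(\Sigma\).

\section{Method}

POE has three variants. The \emph{matched} variant is given a bound \(\|g\|_{\HH_\nu}\leq G\). The \emph{rough} variant is given an offline estimate \(\widehat g_N\) and a bound \(\omega\) on the local oscillation of \(\delta_N:=\widehat g_N-g\). The \emph{smooth} variant is given a smoothness \(\mu>\nu\) for \(g\). Each takes a confidence parameter \(\alpha\in(0,1]\), and we write \(\Lambda:=\log(e/\alpha)\). The procedure stops as soon as \(T\) queries have been made.

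\subsection{Correction Coefficient and Resolution}

We first query one fixed point \(m=\lceil C\log(eT/\alpha)\rceil\) times and regress \(Y\) on \(Z\) with an intercept. Let \(\widehat\lambda\) be the slope, \(\widehat\eta^2\) the residual sum of squares divided by \(m-2\), and \(\widehat\sigma^2\) the sample variance of \(Y\). This pilot determines the following quantities.
\begin{center}
\begin{tabular}{llll}
\toprule
Variant & \(r\) & \(\widehat H\) & \(\widehat v/\Lambda\)\\
\midrule
Matched & \(N/T\) & \(B+|\widehat\lambda|G\) & \(2\widehat\eta^2+2\widehat\sigma^2\theta(r)\)\\
Rough & \(\min\{N/T,\log T\}\) & \(B\) & \(2\widehat\eta^2+2\widehat\sigma^2\theta(r)+\widehat\lambda^2\omega^2\)\\
Smooth & \(0\) & \(B\) & \(2\widehat\eta^2\)\\
\bottomrule
\end{tabular}
\end{center}
The cell width, target accuracy and nominal sample size per cell are
\[
w:=\left(\frac{\widehat v}{\widehat H^2T}\right)^{1/(2\nu+d)},\qquad
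\tau:=\widehat Hw^\nu,\qquad n_\star:=Tw^d.
\]
They satisfy
\begin{equation}
\label{eq:scales}
\tau^2n_\star=\widehat v,\qquad
T\tau=\widehat H^{1-2a}\widehat v^{\,a}T^{1-a},\qquad
w^{-d}=(\widehat H^2T/\widehat v)^{1-2a}.
\end{equation}
If \(w>1\), the remaining queries are arbitrary. Otherwise, take a maximal \(w\)-separated set \(\{z_i\}\subset\X\) and form the \emph{cells} \(\X_i:=\X\cap\Ball(z_i,w)\), where \(\Ball\) denotes a closed ball. There are at most \(Cw^{-d}\) cells, and they cover \(\X\).

\subsection{Local Probes}

Let \(\Poly\) be the space of polynomials of degree at most \(q:=\lceil\nu+d/2\rceil\), and let \(J:=\dim\Poly\). Appendix~\ref{app:setup} verifies two interpolation facts.

First, each nonempty compact set \(A\) has at most \(J\) \emph{nodes} \(y_l\in A\) and polynomials \(\phi_l\in\Poly\) such that
\begin{equation}
\label{eq:nodes}
|\phi_l|\leq1\quad\text{and}\quad p=\sum_lp(y_l)\phi_l\quad\text{on }A,\qquad p\in\Poly.
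\end{equation}
Second, each cell contains \(K:=\lfloor c_1rn_\star\rfloor\) disjoint \emph{blocks} of \(J\) offline locations. Values on block \(b\) have a unique interpolant in \(\Poly\), denoted by \(I_b(\cdot)\), and its Lagrange polynomials are bounded by \(C\) on the cell. When \(K\geq1\), the local offline estimate is
\[
\overline g_i:=\frac1K\sum_{b=1}^KI_b(Z^{\mathrm{off}}).
\]

A \emph{probe} of size \(n\) estimates \(f\) on a compact set \(A\subset\X_i\) in one of three ways.

\paragraph{Plain probe.}
Query each node of \(A\) exactly \(n\) times. With \(\overline Y_l\) the sample mean at \(y_l\), return \(\widehat f=\sum_l\overline Y_l\phi_l\).

\paragraph{Corrected probe.}
Make the same queries. Given a centering function \(\widetilde g\), return
\[
\widehat f=\sum_l\bigl\{\overline Y_l-\widehat\lambda(\overline Z_l-\widetilde g(y_l))\bigr\}\phi_l.
\]

\paragraph{Replay probe.}
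Draw blocks \(b_1,\ldots,b_n\) of the cell independently and uniformly. For each draw, query every location of the block once. Writing \(\widetilde Z=Z-\widehat g_N(x)\) for both online and offline observations, return
\begin{equation}
\label{eq:replay}
\widehat f=\frac1n\sum_{s=1}^nI_{b_s}(Y-\widehat\lambda\widetilde Z)+\frac{\widehat\lambda}K\sum_{b=1}^KI_b(\widetilde Z^{\mathrm{off}}).
\end{equation}
Both sums sample \(\delta_N\) at the same locations with opposite signs, so \(\delta_N\) cancels on average. Unlike the other probes, a replay probe may query points outside \(A\).

\subsection{Optimistic Elimination}

Let \(n_j:=2^j\) and \(u_j:=n_j/n_\star\). For a sufficiently large constant \(C_1\), define the bonus
\[
\beta_j:=3C_1\tau\bigl(1+u_j^{-2/3}\bigr),\qquad j\geq1.
\]
Algorithm~\ref{alg:poe} eliminates points within cells and chooses between cells optimistically. The matched variant runs it on all cells. Its probe \((i,j)\) has size \(n_j\), is corrected with \(\overline g_i\) if \(n_j\leq K\), and is plain otherwise. Thus a cell stops relying on the offline data once its online sample is the larger one.

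\begin{algorithm}[t]
\caption{Main loop of Paired Optimistic Elimination (POE)}
\label{alg:poe}
\textbf{Input:} a list of cells, a probe for each cell \(i\) and level \(j\geq1\), and bonuses \(\beta_j\).\\
\textbf{Initialize:} \(j_i=0\), \(A_{i,0}=\X_i\), and \(U_{i,0}=+\infty\) for each listed cell.
\begin{algorithmic}[1]
\WHILE{queries remain}
\STATE Choose \(i\) maximizing \(U_{i,j_i}\), and set \(j\leftarrow j_i+1\)
\STATE Run probe \((i,j)\) on \(A_{i,j-1}\) to obtain \(\widehat f_{i,j}\)
\STATE \(U_{i,j}\leftarrow\max_{A_{i,j-1}}\widehat f_{i,j}+\beta_j\)
\STATE \(A_{i,j}\leftarrow\{x\in A_{i,j-1}:\widehat f_{i,j}(x)\geq U_{i,j}-3\beta_j\}\), and \(j_i\leftarrow j\)
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Screening for the Rough and Smooth Variants}
\label{sec:screening}

These variants need regions that can be sampled throughout at small cost. We define them for large \(T\). Put \(L:=\log T\), \(S:=L^{3+2q}\), \(\Delta_l:=B2^{-l}\), and \(\mathcal A_0:=\X\).

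At stage \(l\geq1\), run a plain probe of size \(\lceil L^2/\Delta_l^2\rceil\) on each nonempty set \(\X_i\cap\mathcal A_{l-1}\). For \(x\in\mathcal A_{l-1}\), let \(F_l(x)\) be the largest estimate at \(x\) among cells containing \(x\). Set
\[
\mathcal A_l:=\{x\in\mathcal A_{l-1}:F_l(x)\geq\max F_l-3\Delta_l\}.
\]
This set is compact because \(F_l\) is upper semicontinuous. Let \(\mathcal A^+\) be the set obtained when \(\Delta_l\in[S\tau,2S\tau)\). Stop when \(\Delta_l\in[L^3\tau,2L^3\tau)\), and call the last set \(\mathcal A^-\).

Next take a maximal \(S^2w\)-separated set \(\{z_h'\}\subset\X\), and form the \emph{parents} \(\Omega_h:=\X\cap\Ball(z_h',2S^2w)\). Assign to each cell one parent with \(|z_i-z_h'|\leq S^2w\), so that \(\X_i\subset\Omega_h\). A parent is \emph{flat} if \(\Omega_h\subset\mathcal A^+\). Algorithm~\ref{alg:poe} is run on the cells that meet \(\mathcal A^-\). Such a cell is \emph{regular} if its parent is flat, and \emph{exceptional} otherwise. Exceptional cells use plain probes of size \(\lceil L\rceil n_j\). Regular cells use the following probes of size \(n_j\).

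The rough variant uses replay probes if \(n_j\leq K\), and plain probes otherwise.

The smooth variant first calibrates each flat parent. It takes the nodes of \(\Omega_h\) for degree \(\lceil\mu+d/2\rceil\), queries each node \(\lceil L^2/\tau^2\rceil\) times, and interpolates the sample means of \(Z\) to obtain \(\widetilde g_h\). Regular cells then use probes corrected with \(\widetilde g_h\) at every level.

\section{Theoretical Analysis}

We begin with the pilot and the probe errors, and then convert these errors into regret. A lower bound and the analysis of the other two variants complete the minimax characterization. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Coefficient Estimation}

\begin{lemma}[Pilot accuracy]
\label{lem:pilot}
With probability at least \(1-\alpha/(4T)\),
\[
\sigma_Z|\widehat\lambda-\lambda^\star|\leq\eta_\star,\qquad
\widehat\eta^2/\eta_\star^2\in[1/2,2],\qquad
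\widehat\sigma^2/\sigma_Y^2\in[1/2,2].
\]
On this event, the corrected noise has variance at most \(2\eta_\star^2\), and \(|\widehat\lambda|\sigma_Z\leq2\sigma_Y\).
\end{lemma}

The coefficient error is proportional to \(\eta_\star\), so a logarithmic pilot suffices even when \(|\rho|\) is close to one. The next two lemmas are conditional on a pilot with these properties.

\subsection{Confidence Bounds}

We write \(\SG(s^2)\) for a nonnegative variable \(X\) with \(\P(X>Cst)\leq Ce^{-t^2}\) for all \(t\geq0\). By a union bound, a sum of boundedly many such variables has the same form, with the parameters added. No independence is needed for this.

\begin{lemma}[Probe errors]
\label{lem:probes}
Let \(A\subset\X_i\) be chosen before the probe, possibly using the offline data, and let \(E:=\sup_A|\widehat f-f|\).
\begin{enumerate}
\item[(a)] A plain probe has \(E\leq CBw^\nu+\SG(\sigma_Y^2/n)\).
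\item[(b)] A corrected probe has \(E\leq CBw^\nu+J|\widehat\lambda|\sup_{\X_i}|\widetilde g-g|+\SG(\eta_\star^2/n)\).
\item[(c)] If \(\|g\|_{\HH_\nu}\leq G\) and \(K\geq1\), then \(\sup_{\X_i}|\overline g_i-g|\leq CGw^\nu+\SG(\sigma_Z^2/K)\).
\item[(d)] Let \(\mathcal O\) be an offline event on which \(\delta_N\) oscillates by at most \(\omega\) on \(\X_i\). A replay probe has
\[
E\ind_{\mathcal O}\leq CBw^\nu+\SG\!\left(\frac{\eta_\star^2+\widehat\lambda^2\omega^2}{n}+\frac{\sigma_Y^2}{K}\right).
\]
\end{enumerate}
\end{lemma}

Part (d) requires no sample splitting. The estimate \(\widehat g_N\) may be fitted to the same offline observations that appear in \eqref{eq:replay}.

\subsection{Cumulative Regret}

Give each pair \((i,j)\) its own independent noise variables and block draws in advance. This leaves the law of the procedure unchanged and defines
\[
E_{i,j}:=\sup_{A_{i,j-1}}|\widehat f_{i,j}-f|
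\]
even for probes that are never executed. Let \(\Gamma\) be the sum of \((\min_Af-f(x_t))_+\) over the queries of the main loop, where \(A\) is the set being probed at round \(t\). Only replay probes contribute to \(\Gamma\).

\begin{lemma}[Regret of the main loop]
\label{lem:loop}
Condition on the online observations preceding Algorithm~\ref{alg:poe}. Suppose that a listed cell contains \(x^\star\), and that probe \((i,j)\) makes at most \(Jm_in_j\) queries, where \(\sum_im_i\leq Cw^{-d}\). Suppose also that, for an event \(\mathcal O\), all \(i,j\), and all \(t\geq0\),
\begin{equation}
\label{eq:tail}
\begin{gathered}
\P\bigl(E_{i,j}\ind_{\mathcal O}>C_1(\tau+s_jt)\bigr)\leq C_1e^{-t^2},\\
s_j^2:=\frac{\widehat v}{\Lambda}\left\{\frac1{n_j}+\frac1{\theta(r)(n_j+rn_\star)}\right\}.
\end{gathered}
\end{equation}
Then the regret of the main loop is at most \(C(T\tau+Bw^{-d})+\Gamma+\Psi\), where \(\Psi\geq0\) and \(\E[\Psi\ind_{\mathcal O}]\leq C\alpha T\tau\).
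\end{lemma}

\begin{theorem}[Matched smoothness]
\label{thm:matched}
Suppose \(\|g\|_{\HH_\nu}\leq G\), and put \(H:=B+2G\sigma_Y/\sigma_Z\). For all \(T\geq1\), \(N\geq0\) and \(\Sigma\succ0\), the matched variant satisfies
\begin{equation}
\label{eq:matched}
R_T\leq C\left\{H^{1-2a}(\Lambda v)^aT^{1-a}+B\left(\frac{H^2T}{v}\right)^{1-2a}+B\log\frac{eT}{\alpha}\right\}
\end{equation}
with probability at least \(1-\alpha\). The same bound holds for \(\E R_T\).
\end{theorem}

The three terms come from learning at variance \(v\), the first visit to each cell, and the pilot. The next result shows that the dependence of the first term on \((T,N,\rho)\) is optimal.

\begin{theorem}[Lower bound]
\label{thm:lower}
There is \(c>0\), depending only on \(\X,k_\nu,k_\mu,B,G,\sigma_Y,\sigma_Z\), such that for all \(T\geq1\), \(N\geq0\), \(\rho\in(-1,1)\), and every deterministic offline design,
\[
\mathfrak R_\mu(T,N,\rho)\geq
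\begin{cases}
c\,V^aT^{1-a},&\mu\leq\nu,\\
c\,(1-\rho^2)^aT^{1-a},&\mu>\nu.
\end{cases}
\]
The bound \(c(1-\rho^2)^aT^{1-a}\) holds even if \(g\) is known to be zero.
\end{theorem}

The logarithm has an informal explanation. When \(N=rT\), the online budget can remeasure only about a fraction \(1/r\) of the cells at offline precision. The learner must therefore tolerate offline errors up to their \((1-1/r)\)-quantile, which is about \(\sqrt{\log r}\) standard deviations.

\subsection{Rates for Other Auxiliary Classes}

\begin{theorem}[Offline error as variance]
\label{thm:rough}
Let \(g\) be any measurable function and \(\widehat g_N\) any offline estimate. Suppose that, for a known \(\omega\in[0,2\sigma_Z]\), with probability at least \(1-\alpha_N\),
\begin{equation}
\label{eq:oscillation}
|\delta_N(x)-\delta_N(y)|\leq\omega\qquad\text{whenever }|x-y|\leq1/\log T.
\end{equation}
There is \(T_0=T_0(\X,k_\nu,\kappa,B,\Sigma,\alpha)\) such that, for \(T\geq T_0\) and all \(N\geq0\), the rough variant satisfies
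\[
R_T\leq CB^{1-2a}\Lambda^a\bigl\{v+(\lambda^\star\omega)^2\bigr\}^aT^{1-a}
\]
with probability at least \(1-\alpha-\alpha_N\). If \(\alpha_N=0\), the bound also holds for \(\E R_T\).
\end{theorem}

The assumption \(\|\delta_N\|_\infty\leq e_N\) of \cite{huang} gives \eqref{eq:oscillation} with \(\omega=2e_N\). A constant error \(e_N\leq\sigma_Z\sqrt{1-\rho^2}\) therefore preserves the order \(V^aT^{1-a}\), whereas it makes \(Te_N\) linear in \(T\). If \(g\) has a known modulus of continuity, one can simply take \(\widehat g_N=0\).

\begin{theorem}[Smoother auxiliary mean]
\label{thm:smooth}
Suppose \(\|g\|_{\HH_\mu}\leq G\) with \(\mu>\nu\). There is \(T_0=T_0(\X,k_\nu,k_\mu,B,G,\Sigma,\alpha)\) such that, for \(T\geq T_0\), the smooth variant uses no offline data and satisfies
\[
R_T\leq CB^{1-2a}(\Lambda\eta_\star^2)^aT^{1-a}
\]
with probability at least \(1-\alpha\). The same bound holds for \(\E R_T\).
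\end{theorem}

Both proofs use a geometric property of Sobolev functions: exceptional cells form a vanishing fraction of all cells. They can therefore be handled without variance reduction.

\begin{corollary}[Minimax regret]
\label{cor:minimax}
Fix \(\X\), the kernels, \(\kappa,B,G,\sigma_Y\) and \(\sigma_Z\). For each \(\rho\) there is \(T_0(\rho)\) such that, for all \(T\geq T_0(\rho)\) and \(N\geq0\),
\[
\mathfrak R_\mu(T,N,\rho)\asymp
\begin{cases}
V^aT^{1-a},&0<\mu\leq\nu,\\
(1-\rho^2)^aT^{1-a},&\mu>\nu,
\end{cases}
\]
with constants independent of \(T\), \(N\) and \(\rho\). For \(\mu=\nu\), the condition \(T\geq V^{-(\nu+d)/\nu}\) suffices. For \(\mu\leq\nu\) and \(T\) in these ranges, \(\mathfrak R_\mu\lesssim(1-\rho^2)^aT^{1-a}\) holds if and only if \eqref{eq:budget} does.
\end{corollary}

Dividing any of our upper bounds by \(T\) bounds the simple regret \(\min_{t\leq T}\gap(x_t)\) studied in \cite{huang}. Our optimality statements concern cumulative regret only.

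\section{Conclusion}

We have determined how correlation, offline sample size and auxiliary smoothness govern the minimax regret of paired Mat\'ern bandits. Uniformly accurate estimation of the auxiliary mean turns out to be unnecessary. Its error can be averaged out by replay, and a smoother mean can be learned online at negligible cost.

The results are specific to Mat\'ern objectives and concern POE rather than GP-UCB. The thresholds in Theorems~\ref{thm:rough} and~\ref{thm:smooth} may be very large, and we make no computational or empirical claims. The optimal dependence on \(\omega\), and the case of location-dependent covariance, are left for future work.

\appendix

\section{Proofs for Theoretical Analysis}
\label{app:proofs}

\subsection{Proof Setup}
\label{app:setup}

The kernel normalization gives \(\gap(x)\leq2B\). When the horizon interrupts a stage, we bound its regret by that of the completed stage.

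\paragraph{Polynomial approximation.}
The space \(\HH_\nu\) consists of the restrictions of functions in the Sobolev space \(W^{\nu+d/2,2}(\mathbb R^d)\), with equivalent norms \cite[Chapter~10]{wendland}. We extend \(f\) to \(\mathbb R^d\) with Sobolev norm at most \(CB\). The Bramble--Hilbert lemma for integer or fractional order \cite{dupont}, Sobolev embedding on the unit cube, and scaling give
\[
\operatorname{err}(Q):=\min_{p\in\Poly}\sup_Q|f-p|\leq C\ell^\nu|f|_{W^{\nu+d/2,2}(Q)}
\]
for each cube \(Q\) of side \(\ell\). The squared seminorm on the right is the integral of a fixed nonnegative function over \(Q\) or \(Q\times Q\). Hence any family of such cubes with bounded overlap satisfies
\begin{equation}
\label{eq:approx}
\sum_Q\operatorname{err}(Q)^2\leq CB^2\ell^{2\nu}.
\end{equation}
In particular, on each cell \(f\) is within \(CBw^\nu\) of a member of \(\Poly\). The same statements apply to \(g\in\HH_\mu\), with degree \(\lceil\mu+d/2\rceil\).

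\paragraph{Polynomial inequalities.}
For \(p\in\Poly\), a cube \(Q\) of side \(\ell\), and a set \(D\subset Q\) of positive volume,
\begin{equation}
\label{eq:remez}
\sup_Q|\nabla p|\leq\frac C\ell\sup_Q|p|,\qquad
\sup_Q|p|\leq\left(\frac{4d\vol(Q)}{\vol(D)}\right)^q\sup_D|p|.
\end{equation}
The first inequality follows from equivalence of norms on \(\Poly\) and scaling. The second is the multivariate Remez inequality \cite{brudnyi}.

\paragraph{Nodes.}
Choose a basis \(p_1,\ldots,p_{J'}\) of the restrictions of \(\Poly\) to \(A\). Choose \(y_1,\ldots,y_{J'}\in A\) to maximize \(|\det[p_l(y_{l'})]|\). The maximum is positive. By Cramer's rule, the Lagrange function \(\phi_l(x)\) is the determinant with \(y_l\) replaced by \(x\), divided by the original determinant. This proves \eqref{eq:nodes}.

\paragraph{Blocks.}
Contracting a fixed interior ball of \(\X\) toward \(z\in\X\) shows that \(\X\cap\Ball(z,\ell)\) contains a ball of radius \(c_0\ell\) for each \(\ell\leq1\), where \(c_0\) depends only on \(\X\). Fix \(J\) points in the open unit ball on which interpolation from \(\Poly\) is unique. By continuity of the interpolation determinant, there are small disjoint balls around them, inside the unit ball, with the following property. Any choice of one point from each ball admits unique interpolation, with Lagrange polynomials bounded by \(C\) on \(\Ball(0,2/c_0)\).

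Rescale this configuration into the ball of radius \(c_0w\) inside \(\X_i\). Each of the \(J\) small balls then contains at least \(\lfloor cwN^{1/d}\rfloor^d\geq\lfloor c_1Nw^d\rfloor\) disjoint balls of radius \(\kappa N^{-1/d}\). By Assumption~\ref{as:design}, it contains at least that many offline locations. Since \(rn_\star\leq Nw^d\), we can form \(K\) disjoint blocks. If \(N=0\), then \(K=0\) and no blocks are used.

\subsection{Coefficient Estimation and Confidence Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
The variable \(\varepsilon^Y-\lambda^\star\varepsilon^Z\) is \(\N(0,\eta_\star^2)\) and independent of \(\varepsilon^Z\), so the pilot follows a Gaussian linear model. Let \(S_{ZZ}\) be the centered sum of squares of its \(Z\) values. Then
\[
S_{ZZ}/\sigma_Z^2\sim\chi^2_{m-1},\qquad
(m-2)\widehat\eta^2/\eta_\star^2\sim\chi^2_{m-2},\qquad
(m-1)\widehat\sigma^2/\sigma_Y^2\sim\chi^2_{m-1}.
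\]
Given the \(Z\) values, \(\widehat\lambda-\lambda^\star\sim\N(0,\eta_\star^2/S_{ZZ})\). We have \(\P(\chi_n^2/n\notin[1/2,2])\leq2e^{-n/16}\). When \(S_{ZZ}\geq(m-1)\sigma_Z^2/2\), the conditional probability of \(\sigma_Z|\widehat\lambda-\lambda^\star|>\eta_\star\) is at most \(2e^{-(m-1)/4}\). The total failure probability is therefore at most \(8e^{-(m-2)/16}\leq\alpha/(4T)\). The last two claims follow from the formula for the corrected variance and from \(|\lambda^\star|\sigma_Z+\eta_\star\leq2\sigma_Y\).
\end{proof}

From now on, the upper-bound proofs condition on a successful pilot. This fixes the cells and blocks and does not change the law of the offline data.

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
Both interpolation schemes reproduce \(\Poly\) and have at most \(J\) bounded Lagrange functions. Applied to exact values of \(f\), they therefore have error at most \(CBw^\nu\).

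Given \(A\), the averaged noise at each node is centered Gaussian. Its variance is \(\sigma_Y^2/n\) in a plain probe and at most \(2\eta_\star^2/n\) in a corrected probe. The latter has the additional error \(\widehat\lambda(\widetilde g-g)(y_l)\). Summing over the nodes proves (a) and (b).

For the remaining parts, \eqref{eq:nodes} applied to \(\X_i\) bounds the supremum of any \(p\in\Poly\) on \(\X_i\) by the sum of \(|p|\) over at most \(J\) fixed points. Pointwise tail bounds for random polynomials thus imply uniform ones. Put
\[
\zeta_i:=\frac1K\sum_bI_b(\varepsilon^{\mathrm{off}}).
\]
The blocks are disjoint, so \(\zeta_i(x)\) is centered Gaussian with variance at most \(C\sigma_Z^2/K\) for \(x\in\X_i\). Hence \(\sup_{\X_i}|\zeta_i|\) is \(\SG(\sigma_Z^2/K)\). Since \(\overline g_i-g=K^{-1}\sum_b(I_bg-g)+\zeta_i\), part (c) follows.

For (d), use \(\widetilde Z=\varepsilon^Z-\delta_N\) online and \(\widetilde Z^{\mathrm{off}}=\varepsilon^{\mathrm{off}}-\delta_N\) offline. This gives
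\begin{align*}
\widehat f-f={}&\frac1n\sum_s(I_{b_s}f-f)+\frac1n\sum_sI_{b_s}(\varepsilon^Y-\widehat\lambda\varepsilon^Z)+\widehat\lambda\zeta_i\\
&+\widehat\lambda\left\{\frac1n\sum_sI_{b_s}\delta_N-\frac1K\sum_bI_b\delta_N\right\}.
\end{align*}
Uniformly on the cell, the first term is at most \(CBw^\nu\). The second is \(\SG(\eta_\star^2/n)\), by conditioning on the block draws. The third is \(\SG(\sigma_Y^2/K)\). The fourth does not change when the constant \(\delta_N(z_i)\) is subtracted from \(\delta_N\). Given offline data in \(\mathcal O\), its value at a fixed point is thus an average of \(n\) independent centered variables bounded by \(C|\widehat\lambda|\omega\). By Hoeffding's inequality, its supremum times \(\ind_{\mathcal O}\) is \(\SG(\widehat\lambda^2\omega^2/n)\).
\end{proof}

\subsection{Cumulative Regret}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Let \(\xi_{i,j}:=(E_{i,j}-\beta_j)_+\). Choose a listed cell \(i^\star\) containing \(x^\star\), and set \(\Xi:=2\sum_{j\geq1}\xi_{i^\star,j}\).

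\emph{Step 1: the optimal cell keeps a large index.}
In this step we omit the subscript \(i^\star\). Let \(y\) and \(\widehat y\) maximize \(f\) and \(\widehat f_j\), respectively, over \(A_{j-1}\). The point \(\widehat y\) belongs to \(A_j\). If \(y\notin A_j\), then \(\widehat f_j(\widehat y)>\widehat f_j(y)+2\beta_j\), and so \(f(\widehat y)\geq f(y)-2\xi_j\). In either case,
\[
\max_{A_j}f\geq\max_{A_{j-1}}f-2\xi_j.
\]
Also \(U_j\geq\widehat f_j(y)+\beta_j\geq\max_{A_{j-1}}f-\xi_j\). It follows that \(U_j\geq f(x^\star)-\Xi\) for every \(j\).

\emph{Step 2: a pathwise bound.}
If probe \((i,j+1)\) is started with \(j\geq1\), the selection rule gives \(U_{i,j}\geq f(x^\star)-\Xi\). Each \(x\in A_{i,j}\) has \(\widehat f_{i,j}(x)\geq U_{i,j}-3\beta_j\), and therefore
\[
\gap(x)\leq\Xi+4\beta_j+\xi_{i,j}.
\]
Any excess of a query's gap over this bound is counted in \(\Gamma\). The probe makes at most \(2Jm_in_\star u_j\) queries, and
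\[
4\beta_j\leq24C_1\tau+12C_1\tau u_j^{-2/3}\ind\{u_j\leq1\}.
\]
We charge \(\Xi+24C_1\tau\) to each of at most \(T\) queries and sum the other terms over all probes. Note that \(n_\star\sum_im_i\leq CT\) and \(\sum_{j:u_j\leq1}u_j^{1/3}\leq C\). The first probes of all cells cost at most \(CBw^{-d}\). The regret is thus at most \(C(T\tau+Bw^{-d})+\Gamma+\Psi\), where
\[
\Psi:=T\Xi+2Jn_\star\sum_im_i\sum_{j\geq1}u_j\xi_{i,j}.
\]

\emph{Step 3: summing the tails.}
It remains to prove, for each \(i\), that
\begin{equation}
\label{eq:sum}
\sum_{j\geq1}(1+u_j)\E[\xi_{i,j}\ind_{\mathcal O}]\leq C\alpha\tau.
\end{equation}
Put \(t_j:=2\tau(1+u_j^{-2/3})/s_j\), so that \(\beta_j\geq C_1(\tau+s_jt_j)\). Integrating \eqref{eq:tail} gives
\[
\E[\xi_{i,j}\ind_{\mathcal O}]\leq Cs_je^{-t_j^2}.
\]
With \(\ell_r:=\log(e+r)\geq1\), the identity \(\tau^2n_\star=\widehat v\) yields
\[
s_j^2=\frac{\tau^2}{\Lambda}\left\{\frac1{u_j}+\frac{1+r}{\ell_r(u_j+r)}\right\}.
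\]
We will use \(e^{-\Lambda x}\leq e^{1-\Lambda}e^{-x}=\alpha e^{-x}\), valid for \(x\geq1\).

If \(u_j\leq1\), then \((1+r)/(u_j+r)\leq1/u_j\). Hence \(s_j^2\leq2\tau^2/(\Lambda u_j)\) and \(t_j^2\geq2\Lambda u_j^{-1/3}\). Since \(u_j\) is geometric with ratio two, these levels contribute at most
\[
C\alpha\tau\sum_{j:u_j\leq1}u_j^{-1/2}e^{-2u_j^{-1/3}}\leq C\alpha\tau.
\]

If \(u_j>1\), let \(\pi_j:=\min\{u_j,\ell_r(u_j+r)/(1+r)\}\geq1\). Then \(s_j^2\leq2\tau^2/(\Lambda\pi_j)\) and \(t_j^2\geq2\Lambda\pi_j\). Moreover,
\[
\frac{2\ell_r(u_j+r)}{1+r}\geq\ell_r+\frac{u_j}{1+r}.
\]
Using \(\sum_ju_je^{-u_j/x}\leq Cx\) for \(x>0\), these levels contribute at most
\[
C\alpha\tau\sum_ju_j\left\{e^{-2u_j}+\frac{e^{-u_j/(1+r)}}{e+r}\right\}
\leq C\alpha\tau\left\{1+\frac{1+r}{e+r}\right\}.
\]
This proves \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matched}]
The pilot costs at most \(2Bm\). Lemma~\ref{lem:pilot} and \eqref{eq:v-equivalence} give
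\[
B\leq\widehat H\leq H,\qquad
\Lambda v\leq\Lambda\{\eta_\star^2+\sigma_Y^2\theta(r)\}\leq\widehat v\leq8\Lambda v.
\]
If \(w>1\), then \(R_T\leq2BT\leq2T\tau\), which suffices by \eqref{eq:scales}. Suppose \(w\leq1\). The lower bound on \(\widehat v\) implies
\begin{equation}
\label{eq:sj}
s_j^2\geq\frac{\eta_\star^2}{n_j}+\frac{\sigma_Y^2}{n_j+rn_\star}.
\end{equation}
Since \(K=\lfloor c_1rn_\star\rfloor\) and \(n_j\geq2\), we also have
\begin{equation}
\label{eq:switch}
\max\{K,n_j\}\geq c(n_j+rn_\star).
\end{equation}
Apply Lemma~\ref{lem:probes}(b,c) when \(n_j\leq K\), and Lemma~\ref{lem:probes}(a) otherwise. In both cases,
\[
E_{i,j}\leq C\tau+\SG\!\left(\frac{\eta_\star^2}{n_j}+\frac{\sigma_Y^2}{\max\{K,n_j\}}\right).
\]
By \eqref{eq:sj} and \eqref{eq:switch}, condition \eqref{eq:tail} holds for a large enough \(C_1\), with \(\mathcal O\) the whole sample space. The constants in Lemma~\ref{lem:probes} do not depend on the active sets, so this choice of \(C_1\) is not circular.

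Lemma~\ref{lem:loop} now applies with \(m_i=1\) and \(\Gamma=0\). Markov's inequality gives \(\Psi\leq CT\tau\) with probability at least \(1-\alpha/2\). Substituting \eqref{eq:scales} and including the failure probability of the pilot proves \eqref{eq:matched}. For the expectation, use \(\E\Psi\leq CT\tau\). A failed pilot contributes at most \(2BT\alpha/(4T)\leq B\).
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof may depend on the quantities listed in the theorem. Shifting the mean of a pair by \((h_Y,h_Z)\) produces the Kullback--Leibler divergence
\begin{equation}
\label{eq:kl}
\frac{(h_Y-\lambda^\star h_Z)^2}{2\eta_\star^2}+\frac{h_Z^2}{2\sigma_Z^2}.
\end{equation}
We analyze two constructions together. The second is used only when \(\mu\leq\nu\) and \(\rho^2\geq1/2\).
\begin{center}
\begin{tabular}{lllll}
\toprule
& Auxiliary mean & \(r'\) & \(V'\) & \(s^2\)\\
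\midrule
I & \(g=0\) & \(0\) & \(1-\rho^2\) & \(\eta_\star^2\)\\
II & \(g=f/\lambda^\star\) & \(N/T\) & \(\theta(N/T)\) & \(\rho^2\sigma_Y^2\)\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:kl}, an online pair at \(x\) has divergence \(f(x)^2/(2s^2)\) from the null instance \(f=g=0\). An offline observation has divergence zero in I and \(f(x)^2/(2s^2)\) in II. Both constructions satisfy
\begin{equation}
\label{eq:both}
V'\leq\theta(r')\leq\frac2{\sqrt{1+r'}},\qquad
\frac{(1+r')V'}{s^2}\leq\frac{2\log(e+r')}{\sigma_Y^2}.
\end{equation}

\emph{The instances.}
For a small constant \(c_2>0\), set
\[
M:=\lceil256(T/V')^{1-2a}\rceil,\qquad
\epsilon:=c_2(V'/T)^a,\qquad
D:=64(1+r')^{1/2-a}.
\]
The first part of \eqref{eq:both} gives \(M\geq128(1+r')^{1/2-a}=2D\). Choose \(M\) disjoint balls in \(\X\), with centers \(z_i\) and radius \(\ell=cM^{-1/d}\leq1\). Fix a smooth \(\psi\), supported in the unit ball, with \(0\leq\psi\leq1=\psi(0)\). Let \(f_i(x):=\epsilon\psi((x-z_i)/\ell)\). Sobolev scaling gives
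\[
\|f_i\|_{\HH_\nu}\leq C\epsilon\ell^{-\nu}\leq Cc_2,
\]
because \((1-2a)\nu/d=a\). In II, \(\HH_\nu\) embeds continuously in \(\HH_\mu\), and \(|\lambda^\star|\geq\sigma_Y/(\sqrt2\sigma_Z)\). All instances are therefore admissible when \(c_2\) is small. Denote their laws by \(\P_i\), and the null law by \(\P_0\).

\emph{A stopped experiment.}
Fix a policy. Let \(N_i\) and \(T_i\) count the offline and online locations in ball \(i\). At most \(M/4\) indices have \(N_i>4N/M\), and at most \(M/4\) have \(\E_0T_i>4T/M\). Fix an index with neither property. The event \(\mathcal E:=\{T_i>DT/M\}\) then satisfies \(\P_0(\mathcal E)\leq4/D\).

Stop the experiment when the policy selects ball \(i\) for the \((\lfloor DT/M\rfloor+1)\)-th time, before the outcome is revealed, or after round \(T\) if this never happens. The stopped transcript determines \(\mathcal E\) and contains at most \(DT/M\) online observations from ball \(i\). Observations outside the ball have the same conditional law under \(\P_i\) and \(\P_0\). By the chain rule, the divergence of the stopped law under \(\P_i\) from that under \(\P_0\) satisfies
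\[
\mathrm{KL}\leq(4r'+D)\frac TM\frac{\epsilon^2}{2s^2}
\leq34c_2^2\frac{(1+r')V'}{s^2}
\leq\frac{68c_2^2}{\sigma_Y^2}\log(e+r').
\]
Here we used \(4r'+D\leq68(1+r')\), \(T\epsilon^2/M\leq c_2^2V'\), and \eqref{eq:both}. Since \(\log(D/4)\geq(1/2-a)\log(e+r')\), a small \(c_2\) ensures \(\mathrm{KL}\leq\frac14\log(D/4)\).

Data processing gives \(\mathrm{KL}\geq\P_i(\mathcal E)\log\{1/\P_0(\mathcal E)\}-\log2\). As \(D/4\geq16\),
\[
\P_i(\mathcal E)\leq\frac14+\frac{\log2}{\log16}=\frac12.
\]
Outside \(\mathcal E\), we have \(T_i\leq DT/M\leq T/2\), and each query outside ball \(i\) costs \(\epsilon\). Hence
\[
\E_iR_T\geq T\epsilon/4=(c_2/4)(V')^aT^{1-a}.
\]

\emph{Combining the constructions.}
Construction I proves the bound with \(1-\rho^2\), for every \(\mu\) and with \(g=0\). Let \(\mu\leq\nu\). If \(\rho^2<1/2\), then \(V\leq2(1-\rho^2)\), so I suffices. Otherwise both constructions apply, and \(V\leq2\max\{1-\rho^2,\theta(N/T)\}\).
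\end{proof}

\subsection{Rates for Other Auxiliary Classes}

In the rough and smooth variants, a successful pilot gives \(\eta_\star^2\leq\widehat v\leq C\Lambda\sigma_Y^2\). In this subsection, \(O(\cdot)\), \(\Theta(\cdot)\), \(o(\cdot)\) and ``large \(T\)'' may depend on the parameters of \(T_0\). They are uniform over \(N\), \(\omega\), admissible \(f,g\), and successful pilots. The constants \(c,C\) keep their earlier meaning. By \eqref{eq:scales},
\begin{equation}
\label{eq:asymptotic}
w=\Theta(T^{-1/(2\nu+d)}),\qquad
\tau=\Theta(T^{-a}),\qquad
w^{-d}/\tau=T\tau/\widehat v=O(T\tau).
\end{equation}

\begin{lemma}[Screening]
\label{lem:screening}
For large \(T\), with probability at least \(1-T^{-2}\), screening costs \(o(T\tau)\) and each of its stages satisfies
\begin{equation}
\label{eq:sandwich}
\{\gap\leq\Delta_l\}\subset\mathcal A_l\subset\{\gap\leq5\Delta_l\}.
\end{equation}
\end{lemma}

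\begin{proof}
A stage-\(l\) probe has error at most \(C\tau+\SG(\sigma_Y^2\Delta_l^2/L^2)\). Since \(\Delta_l\geq L^3\tau\), this exceeds \(\Delta_l\) with probability at most \(C\exp(-cL^2/\sigma_Y^2)\). There are \(O(Lw^{-d})\) probes. With the stated probability, therefore, \(|F_l-f|\leq\Delta_l\) on \(\mathcal A_{l-1}\) at every stage.

The inclusions hold for \(l=0\), and we proceed by induction. Since \(x^\star\in\mathcal A_{l-1}\), we have \(|\max F_l-f(x^\star)|\leq\Delta_l\). A point with gap at most \(\Delta_l\) lies in \(\mathcal A_{l-1}\) and has \(F_l(x)\geq f(x^\star)-2\Delta_l\geq\max F_l-3\Delta_l\). Conversely, each \(x\in\mathcal A_l\) has \(f(x)\geq\max F_l-4\Delta_l\geq f(x^\star)-5\Delta_l\).

Each stage-\(l\) query has gap at most \(10\Delta_l\). By \eqref{eq:asymptotic}, the total cost is at most
\[
Cw^{-d}\sum_l\left(\Delta_l+\frac{L^2}{\Delta_l}\right)
\leq Cw^{-d}\left(B+\frac1{L\tau}\right)=o(T\tau).\qedhere
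\]
\end{proof}

\begin{lemma}[Geometry of the remaining cells]
\label{lem:geometry}
Suppose that \(T\) is large and \eqref{eq:sandwich} holds. Then there are \(O(w^{-d}/L^2)\) exceptional cells. The oscillation of \(f\) is at most \(10S\tau\) on each regular cell, and at most \(3\tau\) on all but \(CS^{4\nu+2d}\) of them.
\end{lemma}

\begin{proof}
Gaps in a flat parent are at most \(10S\tau\), which gives the first oscillation bound.

Let \(Q_h\) be the cube of side \(4S^2w\) centered at \(z_h'\). These cubes have bounded overlap. Since \(\tau=Bw^\nu\), inequality \eqref{eq:approx} shows that at most \(CS^{4\nu}\) of them have \(\operatorname{err}(Q_h)>\tau\). Each parent has at most \(CS^{2d}\) cells. These parents thus account for at most \(CS^{4\nu+2d}=o(w^{-d}/L^2)\) cells.

For any other parent, choose \(p\in\Poly\) with \(|\gap-p|\leq\tau\) on \(\Omega_h\), and write \(\|p\|:=\sup_{Q_h}|p|\). By \eqref{eq:remez}, for each cell of this parent, \(p\) oscillates by at most \(C\|p\|/S^2\) on \(\Ball(z_i,w)\subset Q_h\).

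Suppose the parent is flat. Then \(|p|\leq11S\tau\) on \(\Omega_h\). The interior-ball property in Appendix~\ref{app:setup} gives \(\vol(\Omega_h)\geq c\vol(Q_h)\), so the Remez inequality yields \(\|p\|\leq CS\tau\). On each of its cells, \(f\) therefore oscillates by at most \(2\tau+C\tau/S\leq3\tau\).

Suppose the parent is not flat. By \eqref{eq:sandwich}, it contains a point with gap above \(S\tau\), and so \(\|p\|\geq S\tau/2\). Each of its exceptional cells contains a point with gap at most \(10L^3\tau\). On the corresponding ball \(\Ball(z_i,w/2)\),
\[
|p|\leq11L^3\tau+\frac{C\|p\|}{S^2}\leq\frac{CL^3\|p\|}{S}=CL^{-2q}\|p\|.
\]
By the Remez inequality, the union of these balls has volume at most \(CL^{-2}\vol(Q_h)\). Their interiors are disjoint, so there are at most \(CS^{2d}/L^2\) of them. Summing over at most \(C(S^2w)^{-d}\) parents completes the proof.
\end{proof}

\paragraph{Steps common to both variants.}
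Condition on a successful pilot and screening. These use only online data, so the offline data keep their law. Since \(x^\star\in\mathcal A^-\), a listed cell contains \(x^\star\). Set \(m_i=\lceil L\rceil\) for exceptional cells and \(m_i=1\) for regular cells. Lemma~\ref{lem:geometry} gives \(\sum_im_i\leq Cw^{-d}\) for large \(T\). Once \(\sigma_Y^2/L\leq\eta_\star^2\), exceptional cells satisfy \eqref{eq:tail}, by Lemma~\ref{lem:probes}(a) and \(s_j^2\geq\eta_\star^2/n_j\). Finally, the costs of the pilot and screening, and the term \(Bw^{-d}\), are all \(o(T\tau)\).

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let \(\mathcal O\) be the event \eqref{eq:oscillation}. For large \(T\), cells have diameter at most \(1/\log T\), so Lemma~\ref{lem:probes}(d) applies. The definition of \(\widehat v\) gives
\[
s_j^2\geq\frac{\eta_\star^2+\widehat\lambda^2\omega^2}{n_j}+\frac{\sigma_Y^2}{n_j+rn_\star}.
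\]
Together with \eqref{eq:switch} and Lemma~\ref{lem:probes}(a,d), this verifies \eqref{eq:tail} for regular cells.

A replay query contributes to \(\Gamma\) at most the oscillation of \(f\) on its cell. Each cell receives at most \(2JK\leq CLTw^d\) replay queries, since \(r\leq L\). Lemma~\ref{lem:geometry} therefore gives
\[
\Gamma\leq3T\tau+CS^{4\nu+2d+1}Lw^d\,T\tau\leq4T\tau
\]
for large \(T\). By Lemma~\ref{lem:loop} and Markov's inequality, \(R_T\leq CT\tau\) outside an event of probability at most
\[
\frac\alpha{4T}+T^{-2}+\frac\alpha2+\alpha_N\leq\alpha+\alpha_N.
\]

It remains to bound \(\widehat v\). We have \(\widehat\lambda^2\omega^2\leq2(\lambda^\star\omega)^2+8\eta_\star^2\) and \(\theta(r)\leq\theta(N/T)+\theta(L)\). For large \(T\), also \(\sigma_Y^2\theta(L)\leq\eta_\star^2\). Thus \(\widehat v\leq C\Lambda\{v+(\lambda^\star\omega)^2\}\), and \eqref{eq:scales} gives the stated bound. If \(\alpha_N=0\), use \(\E\Psi\leq CT\tau\) in place of Markov's inequality. Failures of the pilot and screening add only \(O(B)\) to the expectation.
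\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Calibration queries lie in flat parents and have gap at most \(10S\tau\). By \eqref{eq:asymptotic}, their total cost is
\[
O\!\left((S^2w)^{-d}\,\frac{L^2}{\tau^2}\,S\tau\right)
=O\!\left(L^2S^{1-2d}\,T\tau\right)=o(T\tau).
\]
The argument for Lemma~\ref{lem:probes}(a), applied to \(g\) on a parent and with constants depending on \(\mu\), gives
\[
\sup_{\Omega_h}|\widetilde g_h-g|\leq O\bigl((S^2w)^\mu\bigr)+\SG(\sigma_Z^2\tau^2/L^2).
\]
The first term is \(o(\tau)\) because \(\mu>\nu\). Since \(|\widehat\lambda|\leq2\sigma_Y/\sigma_Z\), a union bound shows that, with probability at least \(1-T^{-2}\),
\[
|\widehat\lambda|\sup_{\Omega_h}|\widetilde g_h-g|\leq\tau\qquad\text{for every flat parent}.
\]
Condition also on such a calibration. By Lemma~\ref{lem:probes}(b), regular cells have \(E_{i,j}\leq C\tau+\SG(\eta_\star^2/n_j)\), which implies \eqref{eq:tail}. Apply Lemma~\ref{lem:loop} with \(\Gamma=0\) and \(\mathcal O\) the whole sample space. It gives \(R_T\leq CT\tau\) outside an event of probability at most \(\alpha/(4T)+2T^{-2}+\alpha/2\leq\alpha\). The expectation is bounded as in the previous proof. The result follows from \(\widehat v\leq4\Lambda\eta_\star^2\) and \eqref{eq:scales}.
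\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Theorem~\ref{thm:lower} supplies the lower bounds. For the upper bounds take \(\alpha=1\), so that \(\Lambda=1\).

Let \(\mu=\nu\). The condition \(T\geq V^{-(\nu+d)/\nu}\) is equivalent to \((T/V)^{1-2a}\leq V^aT^{1-a}\). Since \(\log(eT)\leq CT^{1-2a}\) and \(V\leq1\), the first term of \eqref{eq:matched} dominates. For \(\mu>\nu\), use Theorem~\ref{thm:smooth}.

For \(\mu<\nu\), use Theorem~\ref{thm:rough} with \(\widehat g_N=0\), \(\alpha_N=0\), and
\[
\omega:=G\sup_{|x-y|\leq1/\log T}\sqrt{2-2k_\mu(x,y)}.
\]
The reproducing property gives \eqref{eq:oscillation}. As \(T\to\infty\), we have \(\omega\to0\), so eventually \(\omega\leq2\sigma_Z\) and \((\lambda^\star\omega)^2\leq\eta_\star^2\leq v\).

For the last claim, write \(x:=1-\rho^2\) and \(y:=1+N/T\). By \eqref{eq:v-equivalence}, \(V\lesssim x\) is equivalent to \(\log(ey)/y\lesssim x\). This inequality implies \(y\gtrsim1/x\), hence \(\log(ey)\gtrsim\log(e/x)\), and hence \(y\gtrsim x^{-1}\log(e/x)\). The converse follows by substitution, since \(\log(ey)/y\) decreases on \([1,\infty)\). This is \eqref{eq:budget}.
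\end{proof}

\end{document}
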